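# On the Limits of Asymptotic Stability of Non-Demolition Quantum Filters with Unknown Detection Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how large an unknown detection error a quantum filter can tolerate while remaining asymptotically stable. The system has $d$ pointer states and undergoes a repeated non-demolition measurement, without decoherence. An unrestricted estimator tolerates error odds up to $\Delta$, the smallest total variation distance between the outcome laws of two pointer states. For time-independent completely positive filters on the system's Hilbert space, we show that the best tolerance is always at least $\Delta/(2\ln d)$, and that it can be as small as $O(\Delta/\ln d)$. It can tend to zero even when $\Delta$ tends to one. If the estimated Kraus maps must form a measurement on the detector's own outcome set, as in the stability theorem of Bompais and Amini, the best tolerance can be $O(\Delta/\sqrt d)$, already with three outcomes.

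## I. INTRODUCTION

The state of a quantum system under repeated indirect measurement follows a Markov chain called a quantum trajectory. For quantum non-demolition (QND) measurements, this chain selects a pointer state [1], [2], as in the photon box experiment [3]. In practice the trajectory is reconstructed by a filter, which relies on a model of the detection errors [4]. The filter is asymptotically stable if it approaches the true trajectory.

Stability with respect to the initial state is studied in [2], [5], [6]. In [7], Bompais and Amini also allow wrong parameters. They prove stability for QND measurements when the outcome law of each pointer state is closest, in relative entropy, to its own estimated law. They also observe numerically that the resulting region of validity shrinks when pointer states are added. In continuous time, sufficient conditions under parameter mismatch are given in [8]; see also the review [9]. These results do not say how large the region can be made by choosing the filter well, nor whether a filter can do as well as an arbitrary estimator.

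The closest statistical work is [10], where Huber shows that a modified likelihood ratio is optimally robust for two hypotheses. With more hypotheses, jointly least favorable laws need not exist [11]. It is also known that various classes of M-estimators lose robustness as the dimension grows [12]. We are not aware of a published sharp bound, in terms of the number of hypotheses, that covers every possible modification of the likelihood.

Here we take the unknown parameter to be the correlation matrix of the detector, and we optimize over all time-independent filters on the system's Hilbert space. Firstly, we reduce stability to a system of linear inequalities (Section II). Secondly, we show that the worst-case loss of the best filter, relative to the best estimator, is of order exactly $\ln d$. We also show that the loss is unbounded even when one measurement almost identifies the pointer state (Section III). Thirdly, we show that for the normalized filters of [7] the loss can be at least of order $\sqrt d$ (Section IV). Finally, we treat the photon box (Section V).

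The logarithm comes from a link with the localization of electrical flows, introduced by Schild, Rao and Srivastava [13] and made sharp by Gurel-Gurevich, Nachmias and Sachdeva [14]. The heat kernel and entropy method of Section III-A follows the latter work. We need it for non-reversible chains, and we give the full argument.

## II. TOLERANCE TO UNKNOWN DETECTION ERRORS

### A. Quantum trajectories with an uncertain detector

Let $\mathcal H=\mathbb C^d$, $d\ge2$, with pointer basis $\mathcal P$, and let $\mathcal Y$ be a finite set of outcomes. The nominal QND measurement consists of completely positive maps $\Phi_j$, $j\in\mathcal Y$, whose Kraus operators are diagonal in $\mathcal P$ and whose sum preserves the trace. It may include known imperfections. Set
$$P_\alpha(j)=\operatorname{tr}\Phi_j(|\alpha\rangle\langle\alpha|),\qquad \Delta=\min_{\alpha\ne\beta}\tfrac12\|P_\alpha-P_\beta\|_1 .$$
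Any family of probability vectors $(P_\alpha)$ arises in this way, from the Kraus operators $\sum_\alpha\sqrt{P_\alpha(j)}\,|\alpha\rangle\langle\alpha|$. Our examples are therefore specified by such families.

**Assumption II.1.** The measurement is non-degenerate: $\Delta>0$.

The detector displays $i$ instead of $j$ with an unknown, constant probability $\eta_{i,j}$. The true trajectory is
$$\rho_{n+1}=\frac{\Phi^\eta_{i_n}(\rho_n)}{\operatorname{tr}\Phi^\eta_{i_n}(\rho_n)},\qquad \Phi_i^\eta=\sum_j\eta_{i,j}\Phi_j ,$$
where $i_n=i$ with probability $\operatorname{tr}\Phi_i^\eta(\rho_n)$.

We use the following fact from [1], [7]. If the laws $\eta P_\alpha$ are distinct, then $\rho_n\to|\Upsilon\rangle\langle\Upsilon|$ almost surely for a random $\Upsilon\in\mathcal P$. Given $\Upsilon=\alpha$, the outcomes are independent with law $\eta P_\alpha$.

For $r>0$, let $\mathcal E_r$ be the set of correlation matrices whose error odds are at most $r$, that is, $\eta_{j,j}\ge1/(1+r)$ for all $j$. These are the matrices $(I+rM)/(1+r)$ with $M$ stochastic. As $\eta$ ranges over $\mathcal E_r$, the law $\eta P_\alpha$ therefore ranges over
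$$C_\alpha(r)=\Big\{\frac{P_\alpha+rQ}{1+r}:\ Q\text{ a probability on }\mathcal Y\Big\}.$$

**Definition II.1.** An *estimator* is a sequence of states $\hat\rho_n$ depending on $i_0,\dots,i_{n-1}$. It *tolerates* $r$ if, for every $\eta\in\mathcal E_r$ and every $\rho_0$, it is almost surely well defined and $\hat\rho_n-\rho_n\to0$ almost surely. A *filter* is an estimator of the form
$$\hat\rho_{n+1}=\frac{\hat\Phi_{i_n}(\hat\rho_n)}{\operatorname{tr}\hat\Phi_{i_n}(\hat\rho_n)},$$
with a fixed initial state and arbitrary completely positive maps $\hat\Phi_i$ on the operators of $\mathcal H$. The filter is *normalized* if $\sum_{i\in\mathcal Y}\hat\Phi_i$ preserves the trace.

Let $R\ge R_F\ge R_N$ be the suprema of the values of $r$ tolerated by some estimator, some filter and some normalized filter, respectively. Substituting estimated parameters into a physical model with outcome set $\mathcal Y$, as in [7], always gives a normalized filter.

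**Proposition II.1.** $R=\Delta$.

*Proof.* The sets $C_\alpha(r)$ and $C_\beta(r)$ meet if and only if $P_\alpha-P_\beta=r(Q'-Q)$ for some probabilities $Q,Q'$. This is equivalent to $\frac12\|P_\alpha-P_\beta\|_1\le r$.

If $r<\Delta$, these compact sets are disjoint. It then suffices to output the pointer state whose set is nearest to the empirical frequencies. If $r\ge\Delta$, two distinct constant trajectories produce records with the same law, and no estimator converges to both. ∎

### B. Reduction to linear inequalities

Let $e_i$ denote the point mass at $i$, and $\langle\cdot,\cdot\rangle$ the Euclidean inner product.

**Lemma II.1.** Some filter tolerates $r$ if and only if there are vectors $w_\alpha\in\mathbb R^{\mathcal Y}$ such that
$$\langle w_\alpha-w_\beta,\ P_\alpha+re_i\rangle>0\qquad\text{for all }\alpha\ne\beta,\ i\in\mathcal Y. \tag{1}$$
Some normalized filter tolerates $r$ if and only if (1) has a solution with $\sum_i e^{w_\alpha(i)}=1$ for every $\alpha$.

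*Proof.* Condition (1) says that $\langle w_\alpha-w_\beta,\mu\rangle>0$ for all $\mu\in C_\alpha(r)$. If it holds, these sets are disjoint. Start from $I/d$ and use the Kraus operators $\sum_\alpha e^{w_\alpha(i)/2}|\alpha\rangle\langle\alpha|$. The populations $\hat q_\alpha(n)=\langle\alpha|\hat\rho_n|\alpha\rangle$ satisfy
$$\ln\frac{\hat q_\alpha(n)}{\hat q_\beta(n)}=\ln\frac{\hat q_\alpha(0)}{\hat q_\beta(0)}+\sum_{k<n}(w_\alpha-w_\beta)(i_k). \tag{2}$$
As in [7], the law of large numbers gives $\hat q_\Upsilon(n)\to1$.

Conversely, suppose that a filter tolerates $r$. Take $\rho_0=|\alpha\rangle\langle\alpha|$ and $\eta\in\mathcal E_r$ such that $\eta P_\alpha$ has full support. Then $\hat\rho_n\to|\alpha\rangle\langle\alpha|$, and each outcome $i$ occurs infinitely often. Passing to the limit along these times gives
$$\hat\Phi_i(|\alpha\rangle\langle\alpha|)=a_\alpha(i)|\alpha\rangle\langle\alpha|$$
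for some $a_\alpha(i)\ge0$. This holds for all $\alpha$, so every Kraus operator of $\hat\Phi_i$ is diagonal. Hence $\hat q_\alpha(n)$ is proportional to $\hat q_\alpha(0)\prod_{k<n}a_\alpha(i_k)$, and the convergence forces $\hat q_\alpha(0)>0$ and $a_\alpha(i)>0$.

Thus (2) holds with $w_\alpha=\ln a_\alpha$. When the outcomes are independent with any law in $C_\alpha(r)$, this random walk must tend to $+\infty$. A centered walk with bounded steps is recurrent, so the mean step is positive. This is (1). In both directions, normalization amounts to $\sum_ie^{w_\alpha(i)}=1$. ∎

For a normalized filter, (1) is exactly the relative entropy condition of [7], required for every $\eta\in\mathcal E_r$.

General filters also have a simple interpretation. After subtracting a common constant, we have $\sum_ie^{w_\alpha(i)}<1$ for all $\alpha$, and the missing mass can be given to one extra outcome. The filter is then normalized for a model with a fictitious outcome that the detector never displays.

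## III. OPTIMAL TOLERANCE OF FILTERS

### A. A guarantee for every measurement

**Theorem III.1.** For every non-degenerate QND measurement,
$$R_F\ge\frac{\Delta}{2\ln d}.$$

The bound does not depend on the number of outcomes. A suitable filter is found by solving the linear system (1).

*Proof.* We suppose that (1) has no solution and show that $\Delta\le2r\ln d$.

*Step 1: a Markov chain.* By Gordan's theorem of the alternative, a convex combination of the linear forms in (1) vanishes. That is, there is a random triple $(A,B,J)$, with $A\ne B$, such that
$$\mathbb E\langle w_A-w_B,\ P_A+re_J\rangle=0\quad\text{for all }w.$$
Taking each $w_\alpha$ constant on $\mathcal Y$ shows that $A$ and $B$ have the same law $\pi$. We discard the states outside its support. The kernel $K(\alpha,\beta)=\mathbb P(B=\beta\mid A=\alpha)$ preserves $\pi$, so all remaining states are recurrent.

Taking $w_\alpha=f(\alpha)e_i$ for each $i$ gives, for every function $f$,
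$$\sum_\alpha\pi(\alpha)\,[(I-K)f](\alpha)\,P_\alpha=r\,\mathbb E\big[(f(B)-f(A))\,e_J\big]. \tag{3}$$

*Step 2: recovering the laws $P_\alpha$.* Define
$$h_t(\alpha,\zeta)=\frac{e^{t(K-I)}(\alpha,\zeta)}{\pi(\zeta)},\qquad m_t(\zeta)=\sum_\alpha\pi(\alpha)h_t(\alpha,\zeta)P_\alpha .$$
We have $m_0(\zeta)=P_\zeta$, and the limit of $m_t(\zeta)$ depends only on the communicating class of $\zeta$. Equation (3) with $f=h_t(\cdot,\zeta)$ reads
$$-\frac{d}{dt}m_t(\zeta)=r\,\mathbb E\big[(h_t(B,\zeta)-h_t(A,\zeta))\,e_J\big].$$
Let $(A',B')$ be an independent copy of $(A,B)$. Its two entries lie in the same class. We integrate in $t$ and subtract the identities for $\zeta=B'$ and $\zeta=A'$. This yields
$$2\Delta\le\mathbb E\|P_{B'}-P_{A'}\|_1\le r\int_0^\infty\mathbb E|Z_t|\,dt, \tag{4}$$
where
$$Z_t=h_t(B,B')-h_t(A,B')-h_t(B,A')+h_t(A,A').$$

*Step 3: entropy dissipation.* Put $u_s^z=h_s(\cdot,z)$, $v_s^z=h_s(z,\cdot)$ and $D(f)=\mathbb E|f(B)-f(A)|$. The semigroup property gives $h_{2s}(\alpha,\zeta)=\sum_z\pi(z)u^z_s(\alpha)v_s^z(\zeta)$. Therefore
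$$\mathbb E|Z_{2s}|\le\sum_z\pi(z)\,D(u_s^z)\,D(v_s^z). \tag{5}$$

Fix $z$ and drop it from the notation. Both $u_s$ and $v_s$ are probability densities with respect to $\pi$. For $s>0$, they are positive on the class of $z$ and zero elsewhere. The entropy $\operatorname{Ent}(f)=\sum_\alpha\pi(\alpha)f(\alpha)\ln f(\alpha)$ of each is non-negative and starts at $\ln(1/\pi(z))$. Since $A$ and $B$ have the same law,
$$-\frac d{ds}\operatorname{Ent}(u_s)=\mathbb E\Big[u_s(B)\ln\frac{u_s(B)}{u_s(A)}\Big],\qquad-\frac d{ds}\operatorname{Ent}(v_s)=\mathbb E\Big[v_s(A)\ln\frac{v_s(A)}{v_s(B)}\Big].$$

The first expression is the relative entropy of two probabilities, with densities $u_s(B)$ and $u_s(A)$ relative to the law of $(A,B)$. By Pinsker's inequality it is at least $\frac12D(u_s)^2$. Likewise the second is at least $\frac12D(v_s)^2$. Hence both $\int_0^\infty D(u_s)^2ds$ and $\int_0^\infty D(v_s)^2ds$ are at most $2\ln(1/\pi(z))$.

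By (5) and the Cauchy–Schwarz inequality,
$$\int_0^\infty\mathbb E|Z_t|\,dt=2\int_0^\infty\mathbb E|Z_{2s}|\,ds\le4\sum_z\pi(z)\ln\frac1{\pi(z)}\le4\ln d .$$
Together with (4), this proves the theorem. ∎

### B. The logarithm cannot be removed

**Theorem III.2.** For every $d\ge2$, there is a non-degenerate QND measurement with $d$ pointer states such that
$$R_F\le\frac{3\Delta}{\lfloor\log_2d\rfloor}.$$

In other words, the supremum of $R/R_F$ in dimension $d$ lies between $\frac13\lfloor\log_2d\rfloor$ and $2\ln d$.

Here and in Section III-C, it is enough to use at most $d$ pointer states. Indeed, one can add pointer states that each produce their own new outcome. This preserves $\Delta$ and cannot make (1) solvable.

The pointer states will be the vertices of an electrical network. We choose its conductances by the maximum entropy method for spanning trees [15]. The standard facts on networks that we use can be found in [16, Chapters 2 and 4].

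**Lemma III.1.** For every $g\ge3$, there is a connected network with between $2$ and $2^{g+1}$ vertices in which the unit current $I^{\alpha\beta}$ between any two distinct vertices satisfies
$$\sum_{e}|I^{\alpha\beta}(e)|\ge\frac{g+1}3 .$$

*Proof.* By the Erdős–Sachs theorem [17], there is a cubic graph of girth at least $g$ with at most $2^{g+1}$ vertices. Let $V$ be a smallest set of at least two vertices that spans at least $\frac32(|V|-1)$ edges. Call this edge set $E$, and put $\theta=(|V|-1)/|E|\le\frac23$.

For $F\subset E$, let $\operatorname{rk}F$ be the size of a maximal forest in $F$. If $F$ is non-empty and does not connect $V$, minimality applied to its components gives $\operatorname{rk}F>\frac23|F|\ge\theta|F|$. This inequality fails for $F=E$, so $(V,E)$ is connected. If $F\ne E$ connects $V$, then $\operatorname{rk}F=\theta|E|>\theta|F|$. So $\operatorname{rk}F>\theta|F|$ for every non-empty proper subset $F$.

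For $x\in\mathbb R^E$, consider
$$\Psi(x)=\ln\sum_{T}\exp\Big(\sum_{e\in T}x_e\Big)-\theta\sum_{e\in E}x_e,$$
where $T$ ranges over the spanning trees. Adding a constant to $x$ does not change $\Psi$. If $\min x=0$, keeping only the tree given by the greedy algorithm shows that
$$\Psi(x)\ge\int_0^\infty\big(\operatorname{rk}\{x>t\}-\theta|\{x>t\}|\big)\,dt\ge c\max x$$
for some $c>0$. Hence $\Psi$ has a minimizer $x$. Take the conductances $c_e=\exp(x_e)$.

Since $\nabla\Psi(x)=0$, each edge belongs to the weighted random spanning tree with probability $\theta$. By Kirchhoff's theorem, this means $c_eR_{\rm eff}(e)=\theta$, where $R_{\rm eff}$ is the effective resistance. Reciprocity and the maximum principle then give $|I^{\alpha\beta}(e)|\le c_eR_{\rm eff}(e)\le\frac23$.

The current $I^{\alpha\beta}$ is acyclic. It is therefore a convex combination of simple paths from $\alpha$ to $\beta$ that follow its direction, and their mean length is $\sum_e|I^{\alpha\beta}(e)|$. Each path has weight at most $\frac23$, and two distinct paths have total length at least $g$.

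Let $\ell\ge1$ be the smallest length. If $\ell\ge g/2$, the mean is at least $g/2\ge(g+1)/3$. Otherwise it is at least $\frac23\ell+\frac13(g-\ell)\ge(g+1)/3$. ∎

*Proof of Theorem III.2.* For $d<16$, the claim follows from $R_F\le\Delta$. Otherwise take the network of Lemma III.1 with $g=\lfloor\log_2d\rfloor-1$. Let $L^+$ be the pseudo-inverse of its weighted Laplacian $L$. The outcomes are the oriented edges $(a,b)$, and
$$P_\alpha(a,b)=\frac1{2|E|}+\varepsilon\,c_{ab}\big(L^+(a,\alpha)-L^+(b,\alpha)\big).$$
The second term is antisymmetric in $(a,b)$, so $P_\alpha$ is a probability for small $\varepsilon>0$. Moreover $P_\alpha-P_\beta=\varepsilon I^{\alpha\beta}$, and hence $\Delta\ge\varepsilon(g+1)/3$.

Since $L^+L$ is the orthogonal projection onto the vectors of sum zero,
$$\sum_{\beta\sim\alpha}c_{\alpha\beta}(P_\alpha-P_\beta)=\varepsilon\sum_{\beta\sim\alpha}c_{\alpha\beta}\big(e_{(\alpha,\beta)}-e_{(\beta,\alpha)}\big).$$
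Collecting the coefficient of each $w_\alpha$, we deduce that for every $w$,
$$\sum_\alpha\sum_{\beta\sim\alpha}c_{\alpha\beta}\big\langle w_\alpha-w_\beta,\ P_\alpha+\varepsilon e_{(\beta,\alpha)}\big\rangle=0 .$$
So (1) has no solution for $r=\varepsilon$, and $R_F\le\varepsilon\le3\Delta/(g+1)$. ∎

### C. Almost perfectly distinguishable pointer states

In the previous example $\Delta$ is small. The next theorem shows that filters can also fail when it is close to one.

**Theorem III.3.** There is an absolute constant $C$ such that, for every $\gamma\in(0,1)$ and $d\ge16$, some QND measurement with $d$ pointer states satisfies
$$\Delta\ge1-\gamma,\qquad R_F\le\frac C\gamma\sqrt{\frac{\ln\ln d}{\ln d}} .$$

Take for instance $\gamma=(\ln d)^{-1/4}$. The best estimator then tolerates an error probability tending to $1/2$, while the error probability tolerated by the best filter tends to zero.

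The construction uses standard estimates for lattice Gaussians, in the manner of [18].

**Lemma III.2.** For all large $k$, there are a lattice $\Lambda\subset\mathbb R^k$ with minimal length $\lambda\ge\sqrt k/5$ and a symmetric random vector $v\in\Lambda$ with the following properties. It is uniform modulo $2\Lambda$, and $\mathbb E\langle v,u\rangle^2\le32|u|^2$ for all $u\in\mathbb R^k$.

*Proof.* The Conway–Thompson theorem [19, Chapter II, §9] gives self-dual lattices with $\lambda^2\ge(1+o(1))k/(2\pi e)$. Let $v_0$ have law proportional to $e^{-\pi|x|^2/100}$ on $\Lambda$.

By Poisson summation, the Gaussian mass of a translate of $\Lambda$ is at most that of $\Lambda$. Completing the square gives $\mathbb Ee^{2\pi\langle v_0,u\rangle/100}\le e^{\pi|u|^2/100}$. Expanding at $u=0$ yields $\mathbb E\langle v_0,u\rangle^2\le16|u|^2$.

By comparison of volumes, at most $(2j+3)^k$ lattice vectors have length below $(j+1)\lambda$. Hence
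$$\sum_{u\in\Lambda\setminus\{0\}}e^{-25\pi|u|^2}\le\sum_{j\ge1}\big((2j+3)e^{-\pi j^2}\big)^k\le\tfrac13 .$$
We now apply Poisson summation to $2\Lambda$, whose dual is $\Lambda/2$. It shows that the Gaussian masses of all cosets of $2\Lambda$ lie between $\frac23$ and $\frac43$ times a common constant. Reweighting the cosets in $\Lambda/2\Lambda$ to have equal mass thus multiplies probabilities by at most $2$. It also preserves symmetry. The resulting law defines $v$. ∎

*Proof of Theorem III.3.* Let $k$ be the largest integer with $(2\sqrt k)^k\le d$. Then $k$ is at least a constant times $\ln d/\ln\ln d$, so it suffices to obtain $R_F=O(1/(\gamma\sqrt k))$. Put $T=\lfloor\gamma k/32000\rfloor$. If $T=0$, or if $k$ is too small for Lemma III.2, a projective measurement satisfies this bound.

Otherwise choose $M=2^p\in[\sqrt k,2\sqrt k)$. Pointer states and outcomes are both indexed by $G=\Lambda/M\Lambda$, which has at most $d$ elements. Let $S_t=v_1+\dots+v_t$ be a sum of independent copies of $v$, and let $\tau$ be independent and uniform on $\{0,\dots,T-1\}$. Define $P_x$ as the law of $x+S_\tau$ in $G$.

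*Separation.* For $x\ne x'$, let $u\in\Lambda$ be a shortest representative of $x'-x$, and set
$$W=\{z\in\Lambda:\ |z|<M\lambda/4,\ |\langle z,u\rangle|<|u|^2/2\}.$$
Suppose that $z-z'\equiv u$ modulo $M\Lambda$, with $z,z'\in W$. Then $|u|\le|z-z'|<M\lambda/2$. So $|z-z'-u|<M\lambda$, which forces $z-z'=u$. This contradicts the second condition defining $W$.

Thus $x+W$ and $x'+W$ are disjoint in $G$. By Chebyshev's inequality,
$$\mathbb P(S_\tau\notin W)\le\frac{512\,Tk}{M^2\lambda^2}+\frac{128\,T}{\lambda^2}\le\frac{16000\,T}k\le\frac\gamma2 .$$
Hence $\Delta\ge1-\gamma$.

*Tolerance.* Suppose that $w$ solves (1). For $u\in G$, define
$$\ell(u)=\frac1{|G|}\sum_x\max_y\big(w_{x+u}(y)-w_x(y)\big).$$
This function is non-negative and subadditive. By induction on $p$, the sum $U=\sum_{j=1}^p2^{j-1}v_j$ is uniform on $G$. Consequently, for every $u$,
$$\ell(u)\le\mathbb E\ell(U)+\mathbb E\ell(u-U)=2\,\mathbb E\ell(U)\le2M\,\mathbb E\ell(v). \tag{6}$$

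Now take (1) for the pair $(x,x+v)$ and the worst outcome, and average over $x$ and $v$. The terms with $v=0$ in $G$ vanish, and the others have positive probability. Using the symmetry of $v$ and telescoping in $\tau$, we obtain
$$\begin{aligned}
r\,\mathbb E\ell(v)&<\frac1{|G|}\sum_x\langle w_x,\ P_x-\mathbb EP_{x-v}\rangle\\
&=\frac1{T|G|}\sum_x\mathbb E\big[w_x(x)-w_x(x+S_T)\big]\\
&=\frac1{T|G|}\sum_x\mathbb E\big[w_{x+S_T}(x+S_T)-w_x(x+S_T)\big]\le\frac{\mathbb E\ell(S_T)}T .
\end{aligned}$$
By (6), this implies $r<2M/T=O(1/(\gamma\sqrt k))$. ∎

## IV. NORMALIZED FILTERS

We now return to the filters of [7]. The next theorem shows that the normalization alone can cost a power of $d$.

**Theorem IV.1.** For every $d\ge2$, there is a non-degenerate QND measurement with $d$ pointer states and three outcomes such that
$$R_N\le\frac{165\,\Delta}{\sqrt d},\qquad R_F\ge\frac\Delta{\sqrt6}.$$

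*Proof.* The second bound holds for every measurement with three outcomes. Take $w_\alpha(i)=P_\alpha(i)-\frac12|P_\alpha|^2$ and write $v=P_\alpha-P_\beta$. The left side of (1) is
$$\tfrac12|v|^2+r\big\langle v,\ e_i-\tfrac12(P_\alpha+P_\beta)\big\rangle\ge\tfrac12|v|^2-\sqrt2\,r|v|.$$
Since $|v|\ge2\Delta/\sqrt3$, it is positive when $r<\Delta/\sqrt6$.

For the first bound we may assume $d\ge225$, because $R_N\le\Delta$. Put $N=\lfloor(\sqrt d-3)/6\rfloor$, so that $N\ge2$ and $N\ge\sqrt d/15$.

*Step 1: construction.* The planar lattice
$$\Gamma=\{(s/N,j):\ s,j\in\mathbb Z,\ s\equiv j \pmod N\}$$
has covolume one, and its points are at mutual sup-distance at least one. The square $[-3N-1,3N+1]^2$ contains at most $(6N+3)^2\le d$ of them. We index the pointer states by $d$ points of $\Gamma$, including all those in this square.

Let $\kappa>0$ be small and $\varepsilon=\kappa^2$. On $\mathcal Y=\{0,1,2\}$, define
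$$\mu_{(x,y)}=\big(\tfrac12-\kappa-\varepsilon(x+y),\ \ \kappa+\varepsilon x,\ \ \tfrac12+\varepsilon y\big).$$
Set $P_z=\mu_{z-o}$, where $o=\frac{10}N(\frac14,-\frac14)$. For small $\kappa$ these are probabilities, and $\Delta\ge\varepsilon$.

Let $\delta=10\varepsilon/N$ and $r=\delta/(1-\delta)$, so that $r\le11\varepsilon/N$ for small $\kappa$. The elements of $C_z(r)$ are the vectors $P_z+\delta(Q-P_z)$. For small $\kappa$, as $Q$ varies, the last two coordinates of $Q-P_z$ cover the disc of radius $\frac15$ around $(\frac14,-\frac14)$. Hence $C_z(r)$ contains $\mu_\zeta$ for every $\zeta$ in the closed disc $D_z$ of center $z$ and radius $2/N$.

Suppose that (1) has a normalized solution for this $r$. Write $e^{w_z}=\mu_{\xi_z}$ with $\xi_z\in\mathbb R^2$, and consider the affine functions $F_z(\zeta)=\langle w_z,\mu_\zeta\rangle$. By (1), the convex set
$$\Omega_z=\{\zeta:\ F_z(\zeta)\ge F_{z'}(\zeta)\text{ for all }z'\}$$
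contains $D_z$ and meets no other disc $D_{z'}$. It also contains $\xi_z$, since relative entropy is non-negative. This is where normalization is used.

*Step 2: the estimated laws are close to the nominal ones.* We claim that $|\xi_z-z|\le N$ whenever $\|z\|_\infty\le2N$. Otherwise $\Omega_z$ contains a segment $\{z+t\nu:0\le t\le N\}$ with $|\nu|=1$. The rectangle
$$\{t\nu+t'\nu^\perp:\ |t|\le N,\ |t'|\le2/N\}$$
has area $8$. By Minkowski's theorem it contains a non-zero $u\in\Gamma$, which we may take with $t\ge0$. Since $|u|\le N+1$, the point $z+u$ indexes a pointer state. Then $z+t\nu\in\Omega_z\cap D_{z+u}$, a contradiction.

*Step 3: the rare outcome dominates.* Consider the points $(s/N,\ s\bmod N)$ for $-2N^2\le s\le2N^2$. By Step 2, the first coordinate of $\xi$ is at most $-N$ at one end of this sequence and at least $N$ at the other. So two consecutive points $z,z'$ satisfy $(\xi_{z'}-\xi_z)_1\ge1/(2N)$.

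The gradient of $F_{z'}-F_z$ is $\varepsilon(a_1,a_2)$, where
$$a_j=\ln\frac{\mu_{\xi_{z'}}(j)}{\mu_{\xi_z}(j)}-\ln\frac{\mu_{\xi_{z'}}(0)}{\mu_{\xi_z}(0)} .$$
Both $\xi_z$ and $\xi_{z'}$ lie in $[-3N,3N]^2$. Therefore
$$a_1\ge\frac\kappa{2N}-O(\kappa^2),\qquad a_2=O(\kappa^2),$$
with constants depending only on $N$.

The function $F_{z'}-F_z$ is positive at $z'$ and negative at $z+(2/N,0)\in D_z$. The difference of these two points is $(-1/N,h)$ with $|h|\le N$. Thus
$$0<-\frac{a_1}N+N|a_2|\le-\frac\kappa{2N^2}+O(\kappa^2),$$
which is false for small $\kappa$. We conclude that $R_N\le r\le11\Delta/N\le165\Delta/\sqrt d$. ∎

## V. PHOTON BOX EXAMPLE

The losses above are worst-case losses, and the logarithmic one does not occur in the photon box [3], [7]. There, a sample contains one atom with probability $p_1$, two atoms with probability $p_2$, and none otherwise. Given $n\in\{0,\dots,n^{\max}\}$ photons, each atom is found in its ground state independently with probability $c_n=\cos^2\phi_n$. We take ideal detection as the nominal model, and set $\omega=\min_{n\ne m}|c_n-c_m|\le1/n^{\max}$.

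**Proposition V.1.** Under Assumption II.1,
$$(p_1+p_2)\,\omega\le R_F\le R\le(p_1+2p_2)\,\omega .$$

*Proof.* Coupling the atoms one by one gives $\frac12\|P_n-P_m\|_1\le(p_1+2p_2)|c_n-c_m|$. With Proposition II.1, this proves the upper bound.

Let $t(i)\in[0,1]$ be the fraction of atoms found in the ground state, with $t(i)=0$ for an empty sample. Under any law in $C_n(r)$, the mean of $t$ lies in the interval
$$\frac{(p_1+p_2)c_n+[0,r]}{1+r}.$$
These intervals are disjoint when $r<(p_1+p_2)\omega$. Choose a convex piecewise affine function with exactly one break in each gap and no other break. If $a_nx+b_n$ is its piece on the interval of $n$, then $w_n(i)=a_nt(i)+b_n$ solves (1). ∎

The tolerance of the photon box to detection errors is thus $O(1/n^{\max})$ for every estimator, and the best filter is within a factor of two of the best estimator.

## VI. CONCLUSION

In this paper, we determine how far the stability theorem of [7] can be improved for unknown detection errors by choosing the filter. Among time-independent filters on the system's Hilbert space, the worst-case loss relative to an unrestricted estimator is of order exactly $\ln d$. Normalized filters can lose a factor of order at least $\sqrt d$, which one fictitious outcome reduces to a logarithm. Two questions remain open: the exact worst-case loss of normalized filters, and the exact rate between Theorems III.1 and III.3 when $\Delta$ stays bounded away from zero.
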